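\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Flow matching is within a factor of two of optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching (FM) pairs each noise vector with a data point by solving an ordinary differential equation. This pairing was conjectured to be the optimal transport. The conjecture is false, but the counterexamples do not tell how large the loss can be. We prove that the root mean square displacement of FM is at most twice the $2$-Wasserstein distance between the standard normal distribution and the target. The bound holds in every dimension, for every target with a finite second moment, and between any two times of the flow. For an anisotropic normal source, the worst ratio is of the order of the square root of the condition number. For the corresponding flow on the torus of dimension at least two, we show that it approximates the $r$-Wasserstein distance within a constant factor if and only if $1<r<\infty$.
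\end{abstract}

\section{Introduction}

Flow matching (FM) \citep{Lipman,Albergo,Liu} and the probability flow of diffusion models \citep{Song} generate data by moving normal noise along an ordinary differential equation (ODE). Besides a distribution, the ODE defines a coupling of noise and data. This coupling serves as the encoder of the model and as the starting point of the reflow procedure. In analysis, it is known as the heat flow map of \citet{KM}.

The vector field of FM is built from independent pairs of noise and data, and no transport cost is minimized. Nevertheless, \citet{Khrulkov} found numerically that the cost of the coupling is very close to the optimal one, and conjectured that they are equal. \citet{LS} disproved the conjecture, strengthening an example of \citet{Tanana}. These results leave open the quantitative question: \emph{is the cost of FM always within a constant factor of the optimal cost?} To our knowledge, no such bound has been available for general targets, even with a constant depending on the dimension.

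This paper gives an affirmative answer with an explicit universal constant. We start from an idea that \citet{Fukumizu} used for a different purpose, the statistical convergence rate of FM. They bound the Jacobian of the vector field by $C/t$, so that the linearized flow stays bounded on each dyadic time interval, and they weight the $L^2$ error on that interval by $\sqrt t$. We show that the same weighted quantities control the transport cost. Adding them over the intervals loses too much. However, in the direction from data to noise, a one-sided bound holds for every target with $C=1/2$, and this constant is small enough to let us add their squares.

Our results are the following.
\begin{itemize}
\item The root mean square displacement of FM is at most $2W_2$. The target need not have a density, a bounded support, or any convexity property.
\item The same factor holds between any two times, for all monotone mean and variance parameters, and for the Fokker--Planck flow of every convex quadratic potential.
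\item For an anisotropic normal source, we determine the worst ratio up to a factor of four. On the torus, we determine the exponents $r$ for which the flow approximates $W_r$ within a constant factor.
\end{itemize}

\section{Flow matching}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^r}=(\E|X|^r)^{1/r}$. The Wasserstein distance $W_r(P,P')$ is the infimum of $\|X-X'\|_{L^r}$ over all couplings with $X\sim P$ and $X'\sim P'$.

\subsection{Review of flow matching}

Let $Y\sim P_{true}$ and $Z\sim N_d(0,I_d)$ be independent, and let $P_{[\tau]}$ be the law of $m_\tau Y+\sigma_\tau Z$ for $\tau\in[0,1]$. The minimizer of the population FM loss is
\begin{equation}\label{eq:fm}
v_{[\tau]}(x)=\E\bigl[m_\tau'Y+\sigma_\tau'Z \,\big|\, m_\tau Y+\sigma_\tau Z=x\bigr].
\end{equation}
The \emph{FM process} is the solution of $\frac{d}{d\tau}X_{[\tau]}=v_{[\tau]}(X_{[\tau]})$ on $(0,1)$ with $X_{[\tau]}\sim P_{[\tau]}$. We will see that it has $L^2$ limits $X_{[0]}\sim N_d(0,I_d)$ and $X_{[1]}\sim P_{true}$. These are the initial noise and the generated sample, and we call the pair the \emph{FM coupling}. We study the exact vector field throughout.

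\subsection{Path construction}

The parameters $(m_\tau,\sigma_\tau)$ move monotonically from $(0,1)$ to $(1,0)$. Two choices are standard.
\begin{itemize}
\item Affine path: $m_\tau=\tau$ and $\sigma_\tau=1-\tau$. This gives the first rectified flow of \citet{Liu}.
\item Diffusion path: $m_\tau^2+\sigma_\tau^2=1$. Up to a change of time, this gives the probability flow of the Ornstein--Uhlenbeck process.
\end{itemize}
The FM coupling is the same for all paths (Appendix \ref{sec:schedule}). The costs between intermediate times depend on the path.

\section{Transport cost of flow matching}

The cost of any coupling is at least $W_2$. Our main result reverses this inequality for FM.

\begin{thm}[Informal]\label{thm:informal}
In every dimension $d$ and for every $P_{true}$ with a finite second moment,
\[
\|X_{[1]}-X_{[0]}\|_{L^2}\le 2\,W_2\bigl(P_{true},N_d(0,I_d)\bigr).
\]
\end{thm}

Theorem \ref{thm:main} gives the full statement. Rectification does not increase convex transport costs \citep{Liu}, so the bound passes to every well-defined iterate of reflow that starts from this coupling. The factor $2$ cannot be replaced by $1$.

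\begin{prop}[\citealp{LS}]\label{prop:LS}
For $d\ge2$, there is a target whose FM coupling is not optimal for the quadratic cost.
\end{prop}

The isotropy of the source is essential, as the next result shows. It is proved in Appendix \ref{sec:aniso}.

\begin{prop}\label{prop:aniso}
Let $d\ge2$, and take $Z\sim N_d(0,\Sigma)$ in \eqref{eq:fm}, where $\Sigma$ is positive definite with condition number $\chi$. Then
\[
\frac{1+\chi}{2\sqrt\chi}\le
\sup_{P_{true}}\frac{\|X_{[1]}-X_{[0]}\|_{L^2}}{W_2(P_{true},N_d(0,\Sigma))}
\le 2\sqrt\chi ,
\]
where the supremum is over all $P_{true}\ne N_d(0,\Sigma)$ with a finite second moment.
\end{prop}

\subsection{Time division and cancellation}

Consider the diffusion path in the Ornstein--Uhlenbeck time $t\in[0,\infty)$, with the data at $t=0$. Let $\cI(t)$ be the mean square speed at time $t$. A standard normal target has zero vector field, so the transport cost is the discrepancy between the flow of $v_t$ and the flow of $0$. Dividing time at $t_j=2^j$, in the manner of \citet{Fukumizu}, gives
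\[
\|X_\infty-X_0\|_{L^2}\le\sum_{j\in\mathbb Z}\delta_j,
\qquad
\delta_j:=\sqrt{t_j}\,\Bigl(\int_{t_j}^{2t_j}\cI(t)\,dt\Bigr)^{1/2}.
\]
The Wasserstein distance controls only $\sum_j\delta_j^2$ (Lemma \ref{lma:entropy}), and the gap is real. For example, take the heat flow on the circle with initial density $1+\varepsilon\sum_{k=1}^N2^k\cos(2^{k+1}\pi x)$. As $\varepsilon\to0$, the distance to the uniform distribution is of order $\varepsilon\sqrt N$, while at least $N$ of the $\delta_j$ are of order $\varepsilon$. A proof of Theorem \ref{thm:informal} therefore has to detect cancellation between different time intervals. We obtain it by an integration by parts, which brings in the Jacobian of the flow.

\subsection{Related works}

Several upper bounds of the cost are known. \citet{Liu} bound it by the cost of the independent coupling, whose mean square is $2d$ even when the target equals the source. The argument of \citet{OV} bounds the length of the flow, and hence its cost, by $(2\,\mathrm{KL}(P_{true}\|N_d(0,I_d)))^{1/2}$. The stability theorem of \citet{CPZ} is in terms of the relative Fisher information. The last two quantities are infinite for empirical distributions and for data on a submanifold, and none of the three is bounded by a multiple of $W_2$. \citet{HCD} give further negative results on the exact optimality of rectified flows.

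The Lipschitz continuity of the flow map has been studied under log-concavity and its relaxations \citep{KM,MS,Steph}. The one-sided bound that we use is the semi-log-convexity of Gaussian convolutions. It is the flat case of the matrix Harnack inequality of \citet{Hamilton}, and it is also used by \citet{MS}. In contrast with the two-sided bound of \citet{Fukumizu}, it requires no assumption on the target.

The calculation behind Lemma \ref{lma:identity} is familiar for optimal maps from the transport proofs of Gaussian inequalities \citep{Cordero}. There the remainder is nonnegative and is discarded. We apply it to the flow map and bound the remainder from above. Time-weighted Hessian integrals also bound the cost of the stochastic coupling given by the F\"ollmer process \citep{EMZ}. In that setting the cancellation comes from It\^o's isometry, which has no direct counterpart for an ODE.

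Our argument for $r\ne2$ combines the linearization of transport by the Poisson equation \citep{Caracciolo,AST} with classical singular integral estimates. \citet{GKT} prove an estimate of Calder\'on--Zygmund type, up to logarithmic factors, for a different object, the optimal matching of uniform random points.

\section{Theoretical details}

We now pass to the diffusion time $t\in[0,\infty)$, in which $t=0$ corresponds to the data. Subscripts without brackets refer to this time.

\subsection{Problem setting}

Let $Q$ be a symmetric matrix and $V(x)=\frac12x^\top Qx$. The Fokker--Planck equation $\partial_tp_t=\Delta p_t+\dv(p_t\nabla V)$ with $P_0=P_{true}$ is solved by the law $P_t$ of
\[
e^{-tQ}Y+\Sigma_t^{1/2}Z,\qquad \Sigma_t:=2\int_0^te^{-2sQ}ds .
\]
It is the continuity equation for the vector field
\begin{equation}\label{eq:field}
v_t(x):=-\nabla\log p_t(x)-Qx .
\end{equation}
The choice $Q=I_d$ gives the diffusion path, and $Q=0$ gives the heat flow. We write $A_t:=\nabla v_t$, and $\varphi_{a,b}$ for the flow of $v_t$ from time $a$ to time $b$.

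\subsection{Assumptions}

\begin{enumerate}
\item[(A1)] $P_{true}$ has a finite second moment.
\item[(A2)] $Q$ is positive semidefinite.
\item[(A3)] $m_\tau$ and $\sigma_\tau$ are continuous on $[0,1]$, and positive and $C^1$ on $(0,1)$. Moreover, $m_\tau$ is nondecreasing from $0$ to $1$, and $\sigma_\tau$ is nonincreasing from $1$ to $0$.
\end{enumerate}

The regularity that we need follows from these assumptions (Appendix \ref{sec:field}).

\begin{lma}\label{lma:field}
Under (A1) and (A2), $A_t(x)$ is symmetric and
\begin{equation}\label{eq:onesided}
A_t(x)\preceq\frac1{2t}I_d\qquad(t>0,\ x\in\R^d).
\end{equation}
For $0<a\le b<\infty$, the map $\varphi_{a,b}$ is smooth and injective on $\R^d$, and
\begin{equation}\label{eq:jac}
p_a=(p_b\circ\varphi_{a,b})\det\nabla\varphi_{a,b}.
\end{equation}
\end{lma}

By \eqref{eq:jac}, the image of $\varphi_{a,b}$ has full $P_b$-measure and $(\varphi_{a,b})_\#P_a=P_b$. Take $X_1\sim P_1$, and set $X_t=\varphi_{1,t}(X_1)$ for $t\ge1$ and $X_t=\varphi_{t,1}^{-1}(X_1)$ for $t<1$. Almost surely this solves the ODE on $(0,\infty)$, and $X_t\sim P_t$.

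\subsection{Decomposition of the cost}\label{sec:decomp}

In this subsection, $P_0$ has bounded support and $0<a<b<\infty$. Define
\begin{gather*}
H(t):=\E\bigl[\log p_t(X_t)+V(X_t)\bigr],\qquad \cI(t):=\E|v_t(X_t)|^2,\\
\cK(t):=\E\bigl[\|A_t(X_t)\|_F^2+|Q^{1/2}v_t(X_t)|^2\bigr],\qquad
\cE:=\int_a^b\bigl(H(s)-H(b)\bigr)ds .
\end{gather*}
With $J_s:=\nabla\varphi_{s,b}(X_s)$, define also the random variable
\[
R_s:=\tr(J_s-I_d)-\log\det J_s+\tfrac12\bigl|Q^{1/2}(X_b-X_s)\bigr|^2 .
\]

\begin{lma}\label{lma:identity}
We have $\displaystyle \E|X_b-X_a|^2=2\cE+2\,\E\int_a^bR_s\,ds$.
\end{lma}

The proof is in Appendix \ref{sec:identity}. We bound the first term by $W_2^2$, and the second term by three times the first.

\subsubsection{Entropy term}

\begin{lma}\label{lma:entropy}
We have $\cE=\int_a^b(t-a)\,\cI(t)\,dt$ and
\[
\int_a^b(t-a)^2\,\cK(t)\,dt\le\cE\le\tfrac12W_2(P_a,P_b)^2 .
\]
\end{lma}

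This lemma combines standard facts on the dissipation of entropy; see Appendix \ref{sec:entropy}. It identifies $\cE$ as the continuous version of $\sum_j\delta_j^2$.

\subsubsection{Jacobian term}

We estimate $\int_a^bR_s\,ds$ separately on each trajectory. The matrices $A_t(X_t)$ at different times need not commute. The first lemma nevertheless reduces the problem to their eigenvalues. Put
\[
\psi(y):=e^y-1-y .
\]

\begin{lma}\label{lma:matrix}
Let $A(t)$, $t\in[s,b]$, be a continuous family of symmetric matrices with eigenvalues $\lambda_1(t)\ge\dots\ge\lambda_d(t)$. If $J'=AJ$ and $J(s)=I_d$, then
\[
\tr(J(b)-I_d)-\log\det J(b)\le\sum_{i=1}^d\psi\Bigl(\int_s^b\lambda_i(t)\,dt\Bigr).
\]
\end{lma}

The second lemma is a Hardy inequality with an exponential in place of the square. It is the only place in this subsection where \eqref{eq:onesided} enters.

\begin{lma}\label{lma:hardy}
Let $y\in C^1([0,L])$ with $y(L)=0$, and suppose that $\alpha(\rho):=-\rho\,y'(\rho)\le1/2$ for all $\rho$. Then
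\[
\int_0^L\psi(y(\rho))\,d\rho\le3\int_0^L\alpha(\rho)^2\,d\rho .
\]
\end{lma}

These lemmas are proved in Appendices \ref{sec:matrix} and \ref{sec:hardy}. They give the following estimate.

\begin{thm}\label{thm:chain}
Assume (A2), let $P_0$ have bounded support, and let $0<a<b<\infty$. Then
\[
2\cE\le W_2(P_a,P_b)^2\le\E|X_b-X_a|^2\le8\cE .
\]
\end{thm}

\begin{proof}
Only the last inequality remains to be shown. Fix a trajectory, and let $\lambda_i(t)$ be the ordered eigenvalues of $A_t(X_t)$, which are continuous in $t$. The matrix $t\mapsto\nabla\varphi_{s,t}(X_s)$ solves the linearized equation $J'=A_t(X_t)J$, so Lemma \ref{lma:matrix} applies to $J_s$.

Put $y_i(\rho):=\int_{a+\rho}^b\lambda_i(t)\,dt$ for $0\le\rho\le b-a$. By \eqref{eq:onesided},
\[
-\rho\,y_i'(\rho)=\rho\,\lambda_i(a+\rho)\le\frac{\rho}{2(a+\rho)}\le\frac12 .
\]
Applying Lemma \ref{lma:hardy} to each $y_i$ and summing over $i$, we obtain
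\begin{equation}\label{eq:part1}
\int_a^b\bigl\{\tr(J_s-I_d)-\log\det J_s\bigr\}ds\le3\int_a^b(t-a)^2\|A_t(X_t)\|_F^2\,dt .
\end{equation}

Next, let $w(s):=Q^{1/2}(X_b-X_s)$. Since $w(b)=0$, we have $\int_a^b|w|^2ds=-2\int_a^b(s-a)\,w\cdot w'\,ds$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:part2}
\frac12\int_a^b|w(s)|^2ds\le2\int_a^b(t-a)^2|Q^{1/2}v_t(X_t)|^2dt .
\end{equation}
Add \eqref{eq:part1} and \eqref{eq:part2} and take the expectation. By Lemma \ref{lma:entropy},
\[
\E\int_a^bR_s\,ds\le3\int_a^b(t-a)^2\,\cK(t)\,dt\le3\cE .
\]
Lemma \ref{lma:identity} now gives $\E|X_b-X_a|^2\le2\cE+6\cE$.
\end{proof}

\subsection{Approximation ratio under Wasserstein distance}

\begin{thm}[Main result]\label{thm:main}
Assume (A1), and let $d\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] Under (A2), the limit $X_0$ exists in $L^2$, and
\begin{equation}\label{eq:main}
\|X_b-X_a\|_{L^2}\le2\,W_2(P_a,P_b)\qquad(0\le a\le b<\infty).
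\end{equation}
If $Q$ is positive definite, then $X_\infty\sim N_d(0,Q^{-1})$ exists in $L^2$, and \eqref{eq:main} also holds for $b=\infty$.
\item[(ii)] Under (A3), the limits $X_{[0]}$ and $X_{[1]}$ exist in $L^2$, and
\[
\|X_{[\tau_2]}-X_{[\tau_1]}\|_{L^2}\le2\,W_2(P_{[\tau_1]},P_{[\tau_2]})\qquad(0\le\tau_1\le\tau_2\le1).
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $0<a<b<\infty$. For bounded support, \eqref{eq:main} follows from Theorem \ref{thm:chain}. In general, let $P_0^n$ be $P_0$ conditioned on the ball of radius $n$. Then $P_0^n\to P_0$ in total variation and in $W_2$. Hence $W_2(P_t^n,P_t)\to0$ for each $t$, and $p^n\to p$ and $v^n\to v$ locally uniformly on $(0,\infty)\times\R^d$. Applying \eqref{eq:onesided} to $v^n$ and using Gr\"onwall's inequality, we get
\[
|\varphi^n_{a,b}(x)-\varphi_{a,b}(x)|\le\int_a^b\sqrt{b/t}\;\bigl|(v^n_t-v_t)(\varphi_{a,t}(x))\bigr|\,dt\longrightarrow0 .
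\]
Fatou's lemma for $\int|\varphi^n_{a,b}(x)-x|^2p_a^n(x)\,dx$ proves \eqref{eq:main} for $0<a<b<\infty$.

The curve $P_t$ converges in $W_2$ as $t\to0$, and also as $t\to\infty$ when $Q$ is positive definite. By \eqref{eq:main}, $X_t$ is Cauchy in $L^2$ at these ends, and the inequality passes to the limit.

(ii) Let $\xi_h$, $h>0$, be the process for $Q=0$. Appendix \ref{sec:schedule} shows that
\[
X_{[\tau]}=m_\tau\,\xi_{h(\tau)},\qquad h(\tau):=\frac{\sigma_\tau^2}{2m_\tau^2},
\]
and that $(1+2qh)^{-1/2}\xi_h$ is a time change of the process for $Q=qI_d$. For $0<a<b$, part (i) therefore gives
\begin{equation}\label{eq:scaled}
\|\xi_a-\theta\xi_b\|_{L^2}\le2\,W_2\bigl(\mathrm{Law}(\xi_a),\mathrm{Law}(\theta\xi_b)\bigr)
\end{equation}
with $\theta=\{(1+2qa)/(1+2qb)\}^{1/2}$. As $q$ ranges over $[0,\infty)$, $\theta$ ranges over $(\sqrt{a/b},1]$. By continuity, \eqref{eq:scaled} holds on the closed interval. It is trivial when $a=b$ and $\theta=1$.

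For $0<\tau_1<\tau_2<1$, take $a=h(\tau_2)$, $b=h(\tau_1)$, and $\theta=m_{\tau_1}/m_{\tau_2}$. By (A3), $\sqrt{a/b}=\theta\,\sigma_{\tau_2}/\sigma_{\tau_1}\le\theta\le1$. Multiplying \eqref{eq:scaled} by $m_{\tau_2}$ proves the claim for interior times. Since $P_{[\tau]}$ is $W_2$-continuous on $[0,1]$, the endpoints follow as in (i).
\end{proof}

For other exponents, we consider the flat torus $\T^d=\R^d/\mathbb Z^d$, where the source is the uniform distribution $P_\infty$. Here $p_t$ solves the heat equation, $v_t=-\nabla\log p_t$, and trajectories are lifted to $\R^d$. This is the periodic version of the density-equalizing map of \citet{GN}.

\begin{thm}\label{thm:torus}
Let $1<r<\infty$. There is a constant $C(d,r)$ such that every probability $P_0$ on $\T^d$ satisfies
\[
\|X_0-X_\infty\|_{L^r}\le C(d,r)\,W_r(P_0,P_\infty).
\]
One can take $C(d,2)=2$. If $d\ge2$ and $r\in\{1,\infty\}$, no finite constant has this property.
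\end{thm}

The proof is in Appendix \ref{sec:torus}. The flow does not depend on $r$, so a single map is approximately optimal for all these exponents.

\subsection{Discussion}

The value of the constant in the $C/t$ bound matters. Lemma \ref{lma:hardy} fails, with any constant on the right-hand side, if the condition $\alpha\le1/2$ is relaxed to $\alpha\le1$. To see this, take $y(\rho)=\log\frac{1+\varepsilon}{\rho+\varepsilon}$ on $[0,1]$ and let $\varepsilon\to0$. On the other hand, no lower bound on $A_t$ is needed, because $\psi(y)\le y^2/2$ for $y\le0$. Large negative eigenvalues occur between separated modes, where they cause large Gr\"onwall factors in the direction of generation. They do no harm to the transport cost.

\section{Conclusion}

The FM coupling approximates the quadratic optimal transport within a factor of two in distance, uniformly over dimensions and targets. The conjecture of \citet{Khrulkov} is thus true up to a universal constant.

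Two questions remain. We have not determined the best constant, which lies in $(1,2]$ by Proposition \ref{prop:LS}, and our bound does not explain why the ratios seen in experiments are so close to $1$. For $r\ne2$, we have treated only the torus, with a constant that depends on the dimension. The corresponding statement for the normal source is not proved here.

\newpage
\appendix
\noindent{\LARGE Appendix}

\section{Basic mathematical results}

\subsection{The vector field: proof of Lemma \ref{lma:field}}\label{sec:field}

Expanding the square in the Gaussian kernel gives
\begin{equation}\label{eq:laplace}
\log p_t(x)+\tfrac12x^\top\Sigma_t^{-1}x=\log\int e^{x\cdot\Sigma_t^{-1}e^{-tQ}y}\,c_t(y)\,dP_0(y),
\end{equation}
where $c_t(y)>0$ does not depend on $x$. The right-hand side is the logarithm of a Laplace transform, so it is convex in $x$. Thus $A_t=-\nabla^2\log p_t-Q\preceq\Sigma_t^{-1}-Q$. An eigenvalue $q\ge0$ of $Q$ corresponds to the eigenvalue $q/(e^{2tq}-1)$ of $\Sigma_t^{-1}-Q$, read as $1/(2t)$ when $q=0$. This is at most $1/(2t)$, which proves \eqref{eq:onesided}.

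The field is smooth on $(0,\infty)\times\R^d$. By \eqref{eq:onesided}, a solution of the ODE satisfies $\frac d{dt}|x_t|^2\le|x_t|^2/t+2|v_t(0)||x_t|$, so it does not blow up forward in time. Smoothness and injectivity of $\varphi_{a,b}$ follow from the standard theory of ODEs. By the continuity equation and Liouville's formula, $p_t(\varphi_{a,t}(x))\det\nabla\varphi_{a,t}(x)$ is constant in $t$. This proves \eqref{eq:jac}. \qed

\medskip
Suppose that $P_0$ has bounded support. The $x$-derivatives of \eqref{eq:laplace} are then cumulants of a bounded random vector. Locally uniformly in $t>0$, it follows that $v_t$ grows at most linearly and that all its spatial derivatives are bounded. Hence $\nabla\varphi_{a,b}$ is bounded. Since $p_t$ has Gaussian tails, these facts justify the differentiations and integrations by parts in Appendices \ref{sec:entropy} and \ref{sec:identity}.

\subsection{Dissipation of entropy: proof of Lemma \ref{lma:entropy}}\label{sec:entropy}

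We recall the identities of de Bruijn and Bakry--\'Emery. Let $g=\log p_t+V$ and $\mathcal L=\Delta-Qx\cdot\nabla$. Then $v_t=-\nabla g$ and $\partial_tg=\mathcal Lg+|\nabla g|^2$. For a smooth function $f$ whose derivatives grow at most polynomially,
\[
\int f\,\partial_tp_t=\int(\mathcal Lf)\,p_t=-\int(\nabla f\cdot\nabla g)\,p_t .
\]
Taking $f=g$ gives $H'=-\cI$. Taking $f=|\nabla g|^2$ and using Bochner's formula gives
\begin{align*}
\cI'&=\int\bigl\{2\nabla g\cdot\nabla\mathcal Lg+2\nabla g\cdot\nabla|\nabla g|^2+\mathcal L|\nabla g|^2\bigr\}p_t\\
&=\int\bigl\{2\nabla g\cdot\nabla\mathcal Lg-\mathcal L|\nabla g|^2\bigr\}p_t=-2\cK .
\end{align*}
Two integrations by parts in time yield
\[
\cE=\int_a^b(t-a)\,\cI(t)\,dt=\frac{(b-a)^2}2\,\cI(b)+\int_a^b(t-a)^2\,\cK(t)\,dt ,
\]
which proves the identity and the lower bound.

For the upper bound, we use the evolution variational inequality \citep[Theorems 11.1.4 and 11.2.8]{AGS}. Let $V$ be convex, and let $P'$ have a density $p'$, a finite second moment, and a finite value of $\int p'(\log p'+V)$. The inequality states that $s\mapsto W_2(P_s,P')^2$ is locally absolutely continuous and that
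\[
\frac12\frac d{ds}W_2(P_s,P')^2\le\int p'(\log p'+V)-H(s)\qquad\text{for a.e. }s>0 .
\]
Take $P'=P_b$ and integrate over $[a,b]$. This gives $-\frac12W_2(P_a,P_b)^2\le-\cE$. \qed

\subsection{Change of path}\label{sec:schedule}

For $Q=0$, the field \eqref{eq:field} at time $h$ is
\[
w_h(z)=(2h)^{-1/2}\,\E\bigl[Z\,\big|\,Y+\sqrt{2h}\,Z=z\bigr].
\]
Substitute $Y=(x-\sigma_\tau Z)/m_\tau$ in \eqref{eq:fm}. With $h(\tau)=\sigma_\tau^2/(2m_\tau^2)$, we obtain
\begin{equation}\label{eq:change}
v_{[\tau]}(x)=\frac{m_\tau'}{m_\tau}\,x+m_\tau h'(\tau)\,w_{h(\tau)}(x/m_\tau).
\end{equation}
Hence $m_\tau\xi_{h(\tau)}$ solves the FM equation and has law $P_{[\tau]}$. As the field is locally Lipschitz on $(0,1)\times\R^d$, this identifies the FM process. Its endpoints are $\xi_0$ and $\lim_{h\to\infty}\xi_h/\sqrt{2h}$, which do not depend on the path.

For $Q=qI_d$ with $q>0$, put $m=e^{-qt}$ and $h=(e^{2qt}-1)/(2q)$. Then $P_t$ is the law of $m\xi_h$, and $-\nabla\log p_t(x)=m^{-1}w_h(x/m)$. Since $m^2\,dh/dt=1$, the field \eqref{eq:field} has the form \eqref{eq:change}. Thus $X_t=m\xi_h=(1+2qh)^{-1/2}\xi_h$.

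\section{Proofs of the lemmas in Section \ref{sec:decomp}}

\subsection{Proof of Lemma \ref{lma:identity}}\label{sec:identity}

Let $D(s):=\E|X_b-X_s|^2$ and $u(x):=\varphi_{s,b}(x)-x$. Since $p_sv_s=-\nabla p_s-p_sQx$, an integration by parts gives
\[
-\tfrac12D'(s)=\int(u\cdot v_s)\,p_s=\E\bigl[\tr(J_s-I_d)-X_s^\top Q\,u(X_s)\bigr].
\]
On the other hand, \eqref{eq:jac} gives
\begin{align*}
H(s)-H(b)&=\E\bigl[\log\det J_s+V(X_s)-V(X_b)\bigr]\\
&=\E\bigl[\log\det J_s-X_s^\top Q\,u(X_s)-\tfrac12|Q^{1/2}u(X_s)|^2\bigr].
\end{align*}
Subtracting, we find $-\frac12D'(s)=H(s)-H(b)+\E R_s$. Integrate over $[a,b]$ and use $D(b)=0$. \qed

\subsection{Proof of Lemma \ref{lma:matrix}}\label{sec:matrix}

We use the classical estimate for the growth of $k$-dimensional volumes under a linear flow. Let $\mu_1\ge\dots\ge\mu_d>0$ be the singular values of $J(b)$, and let $y_i=\int_s^b\lambda_i(t)\,dt$, so that $y_1\ge\dots\ge y_d$.

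Fix $k$. Let the columns of $F_0\in\R^{d\times k}$ be the first $k$ right singular vectors of $J(b)$, and put $F(t)=J(t)F_0$. The matrix $\Pi=F(F^\top F)^{-1}F^\top$ is an orthogonal projection of rank $k$. By Ky Fan's maximum principle,
\[
\frac d{dt}\,\frac12\log\det(F^\top F)=\tr(\Pi A)\le\lambda_1+\dots+\lambda_k ,
\]
with equality for $k=d$. Integration gives $\sum_{i\le k}\log\mu_i\le\sum_{i\le k}y_i$, again with equality for $k=d$. Thus $(y_i)$ majorizes $(\log\mu_i)$, and Karamata's inequality gives
\[
\tr J(b)\le\sum_i\mu_i\le\sum_ie^{y_i}.
\]
Since $\log\det J(b)=\sum_iy_i$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lma:hardy}}\label{sec:hardy}

We use a Bellman function. Let $\ell=\log2$ and define
\[
B(y):=\begin{cases}
\frac73y^2 & (y\le0),\\[2pt]
\frac73y^2-\frac16y^3 & (0\le y\le\ell),\\[2pt]
2e^y-y-\frac94+c_0 & (y\ge\ell),
\end{cases}
\]
where $c_0:=\frac73\ell^2-\frac16\ell^3+\ell-\frac74\approx0.0087$. This constant is positive and makes $B$ continuous. We claim that
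\begin{equation}\label{eq:bellman}
B(y)-\alpha B'(y)+3\alpha^2\ge\psi(y)\qquad(y\in\R,\ \alpha\le\tfrac12),
\end{equation}
where either one-sided derivative may be used at $y=\ell$. Note that the left-hand side is always at least $B-(B')^2/12$.

\medskip\noindent
{\bf (I) Case $y\le0$.} Here $B-(B')^2/12=\frac{14}{27}y^2\ge\frac12y^2\ge\psi(y)$.

\medskip\noindent
{\bf (II) Case $0\le y\le\ell$.} Here
\[
B-\frac{(B')^2}{12}=\frac{14}{27}y^2+\frac29y^3-\frac1{48}y^4 .
\]
Since $\sum_{k\ge4}1/k!=e-\frac83<\frac1{18}$, we have $\psi(y)\le\frac12y^2+\frac16y^3+\frac1{18}y^4$. The difference of these two polynomials is
\[
\frac{y^2}{54}+\frac{y^3}{18}\Bigl(1-\frac{11}8y\Bigr),
\]
which is nonnegative because $\ell<8/11$.

\medskip\noindent
{\bf (III) Case $y\ge\ell$.} Here $B'=2e^y-1\ge3$, so $3\alpha^2-\alpha B'$ is nonincreasing in $\alpha\le1/2$. The left-hand side of \eqref{eq:bellman} is therefore at least $B-\frac12B'+\frac34=\psi(y)+c_0$.

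\medskip
This proves \eqref{eq:bellman}. The function $\rho\mapsto\rho B(y(\rho))$ is Lipschitz and vanishes at $0$ and $L$. Its derivative equals $B(y)-\alpha B'(y)$ almost everywhere; the corner of $B$ is harmless because $y'=0$ almost everywhere on $\{y=\ell\}$. Integrating \eqref{eq:bellman} over $[0,L]$ proves the lemma. \qed

\section{Proof of Proposition \ref{prop:aniso}}\label{sec:aniso}

By \eqref{eq:fm}, $\Sigma^{-1/2}X_{[\tau]}$ is the FM process with a standard normal source and the target $(\Sigma^{-1/2})_\#P_{true}$. Theorem \ref{thm:main} gives
\[
\|X_{[1]}-X_{[0]}\|_{L^2}\le2\,\|\Sigma^{1/2}\|_{op}\,\|\Sigma^{-1/2}\|_{op}\,W_2\bigl(P_{true},N_d(0,\Sigma)\bigr),
\]
which is the upper bound.

For the lower bound, we may assume $\Sigma=\mathrm{diag}(s_1,\dots,s_d)$ with $s_1/s_d=\chi$. Let $E=e_1e_d^\top+e_de_1^\top$, and let $P_{true}$ be the image of $N_d(0,\Sigma)$ under $I_d+\varepsilon E$. Then $W_2^2\le\varepsilon^2(s_1+s_d)$, and the target has covariance $\Gamma=\Sigma+\varepsilon(s_1+s_d)E+O(\varepsilon^2)$.

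For a standard normal source and a target $N_d(0,S)$, the FM process is $(m_\tau^2S+\sigma_\tau^2I_d)^{1/2}X_{[0]}$. In our case, the FM map is therefore
\[
\Sigma^{1/2}\bigl(\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\bigr)^{1/2}\Sigma^{-1/2}
=I_d+\frac\varepsilon2(s_1+s_d)E\Sigma^{-1}+O(\varepsilon^2).
\]
Its mean square displacement is $\frac{\varepsilon^2}4(s_1+s_d)^2(s_1^{-1}+s_d^{-1})+O(\varepsilon^3)$. Letting $\varepsilon\to0$, the supremum of the squared ratio is at least $(s_1+s_d)^2/(4s_1s_d)=(1+\chi)^2/(4\chi)$. \qed

\section{Proof of Theorem \ref{thm:torus}}\label{sec:torus}

Functions and measures on $\T^d$ are extended periodically. Let $G_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/4t}$, so that $p_t=G_t*P_0$ and
\begin{equation}\label{eq:torusfield}
v_t(z)=\frac1{p_t(z)}\int_{\R^d}\frac{z-y}{2t}\,G_t(z-y)\,dP_0(y).
\end{equation}
As $t\to\infty$, $v_t$ decays exponentially in $C^1$. We can thus solve the ODE backward from $X_\infty=x$, where $x$ is uniform, and we have $X_t\sim P_t$. Jensen's inequality in \eqref{eq:torusfield} gives $\E|v_t(X_t)|^2\le d/(2t)$, so $X_0$ exists almost surely and in $L^2$.

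\subsection{The case $r=2$}

The proof of Theorem \ref{thm:chain} applies with $Q=0$. The bound \eqref{eq:onesided} holds because $p_t$ is a Gaussian convolution of a positive measure. The displacement $\varphi_{s,b}(x)-x$ is periodic, so we can integrate by parts on $\T^d$. The evolution variational inequality of Appendix \ref{sec:entropy}, with $V=0$, holds on compact manifolds of nonnegative Ricci curvature \citep{DS}. Letting $a\to0$ and $b\to\infty$ gives $C(d,2)=2$.

\subsection{The case $1<r<\infty$}

Constants $C$ below depend only on $d$ and $r$. We may assume $P_0\ne P_\infty$. For a continuous cost and a source without atoms, the infimum over maps equals the infimum over couplings \citep{Pratelli}. Hence there is a bounded measurable periodic field $U$ such that $y\mapsto y+U(y)$ pushes $P_\infty$ to $P_0$ and $\|U\|_{L^r}\le2W_r(P_0,P_\infty)$.

For a vector-valued measure $\nu$ on $\T^d$, let $M\nu$ be the Hardy--Littlewood maximal function of $|\nu|$, and let
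\[
S\nu(x):=\sup_{T>0}\Bigl|\int_T^\infty\nabla\dv(G_t*\nu)(x)\,dt\Bigr| .
\]
This is the maximal smooth truncation of the Calder\'on--Zygmund operator $\nabla\Delta^{-1}\dv$. We use the classical bounds \citep[Chapter I]{Stein}
\begin{equation}\label{eq:CZ}
\|SU\|_{L^r}\le C\|U\|_{L^r},\qquad
\PP(M\nu>\lambda)+\PP(S\nu>\lambda)\le\frac C\lambda\,|\nu|(\T^d).
\end{equation}
For each level $\lambda>0$, we divide time at $T=K^2\lambda^2$, where $K=K(d)\ge4$ is chosen below.

\medskip\noindent
{\bf (I) Displacement for large $t$.}
Write $U=U_1+U_2$ with $U_1=U\,\mathbf 1[|U|\le\lambda]$, and define
\[
F:=\int_0^1(\mathrm{id}+\theta U)_\#(U_2\,dy)\,d\theta,\qquad \nu:=U_1\,dy+F .
\]
Then $|F|(\T^d)\le\|U_2\|_{L^1}$. We have
\[
p_t(z)-1=\int_{\R^d}\bigl\{G_t(z-y-U(y))-G_t(z-y)\bigr\}dy .
\]
Apply Taylor's formula where $|U|\le\lambda$, and the fundamental theorem of calculus elsewhere. For $t\ge\lambda^2$, this gives
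\begin{equation}\label{eq:linear}
p_t=1-\dv(G_t*\nu)+E_t,\qquad |E_t|+\sqrt t\,|\nabla E_t|\le C\lambda^2/t .
\end{equation}

Let $\Omega_\lambda$ be the set where $SU$, $S(F-U_2\,dy)$, and $MF$ are all at most $\lambda$. By \eqref{eq:CZ},
\begin{equation}\label{eq:bad}
\PP(\Omega_\lambda^c)\le\PP(SU>\lambda)+\frac C\lambda\,\E\bigl[|U|\,\mathbf 1[|U|>\lambda]\bigr].
\end{equation}
Fix $x\in\Omega_\lambda$. Then $S\nu(x)\le2\lambda$ and $M\nu(x)\le2\lambda$. The latter implies $|\nabla^kG_t*\nu(z)|\le C\lambda t^{-k/2}$ for $k\le3$ and $|z-x|\le\sqrt t$. If $K$ is large, \eqref{eq:linear} shows that, for $t\ge T$ and $|z-x|\le4\lambda$,
\[
|p_t(z)-1|\le\frac{C\lambda}{\sqrt t}\le\frac12,\qquad
\bigl|v_t(z)-\nabla\dv(G_t*\nu)(x)\bigr|\le\frac{C\lambda^2}{t^{3/2}},
\]
with $C$ independent of $K$. Follow the trajectory backward from $X_\infty=x$. As long as $t\ge T$ and it has stayed within distance $4\lambda$ of $x$,
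\[
|X_t-x|\le S\nu(x)+C\lambda^2\int_T^\infty s^{-3/2}ds\le2\lambda+\frac{2C\lambda}K .
\]
Fix $K$ so large that this is at most $3\lambda$. By continuity,
\begin{equation}\label{eq:larget}
|X_T-X_\infty|\le3\lambda\qquad\text{on }\Omega_\lambda .
\end{equation}

\medskip\noindent
{\bf (II) Displacement for small $t$.}
Let $N_t:=(\sqrt t\,|v_t(X_t)|-1)_+$. We first show that, for some $c=c(d)>0$,
\begin{equation}\label{eq:excess}
\E N_t^{4r}\le C\,\PP(|U|>c\sqrt t)\qquad(t>0).
\end{equation}
Let $\tilde P$ be the image of $P_\infty$ under $y\mapsto y+U(y)\mathbf 1[|U(y)|\le c\sqrt t]$. For small $c$, the mean value theorem gives
\[
|G_t*\tilde P-1|\le\tfrac14,\qquad \sqrt t\,|\nabla G_t*\tilde P|\le\tfrac14,\qquad G_{2t}*\tilde P\le2 .
\]
Choose $C_1=C_1(d)\ge1$ with $G_t+\sqrt t\,|\nabla G_t|\le C_1G_{2t}$, and put $f:=C_1G_{2t}*|P_0-\tilde P|$. Then $\int_{\T^d}f\le2C_1\PP(|U|>c\sqrt t)$. Where $f\le1/4$, we have $\sqrt t\,|\nabla p_t|\le1/2\le p_t$, and hence $\sqrt t\,|v_t|\le1$. Where $f>1/4$, Jensen's inequality in \eqref{eq:torusfield} gives
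\[
p_t\,\bigl(\sqrt t\,|v_t|\bigr)^{4r}\le C\,G_{2t}*P_0\le C(2+f)\le9Cf .
\]
Integrating over $\T^d$ proves \eqref{eq:excess}.

Now put $\Theta_T:=\int_0^TN_t\,(t/T)^{1/2}\,dt/t$. By the definition of $N_t$,
\begin{equation}\label{eq:smallt}
|X_0-X_T|\le\int_0^T|v_t(X_t)|\,dt\le\sqrt T\,(2+\Theta_T).
\end{equation}
Split the weight $(t/T)^{1/2}$ into two equal factors and apply H\"older's inequality. This gives $\Theta_T^{4r}\le C\int_0^TN_t^{4r}(t/T)^r\,dt/t$. By Markov's inequality and \eqref{eq:excess},
\begin{equation}\label{eq:theta}
\PP(\Theta_T>1)\le C\int_0^T\PP(|U|>c\sqrt t)\Bigl(\frac tT\Bigr)^r\frac{dt}t .
\end{equation}

\medskip\noindent
{\bf (III) Integration over the levels.}
By \eqref{eq:larget} and \eqref{eq:smallt},
\[
\PP\bigl(|X_0-X_\infty|>(3+3K)\lambda\bigr)\le\PP(\Omega_\lambda^c)+\PP(\Theta_{K^2\lambda^2}>1).
\]
Multiply by $\lambda^{r-1}$ and integrate over $\lambda>0$. Since $r>1$, the first term contributes at most $C\|U\|_{L^r}^r$ by \eqref{eq:CZ} and \eqref{eq:bad}. By \eqref{eq:theta} and Fubini's theorem, the second term contributes at most
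\[
C\int_0^\infty t^{r/2}\,\PP(|U|>c\sqrt t)\,\frac{dt}t\le C'\|U\|_{L^r}^r .
\]
This proves $\|X_0-X_\infty\|_{L^r}\le C\,W_r(P_0,P_\infty)$.

\subsection{The cases $r=1$ and $r=\infty$}

Let $U$ be a smooth periodic field, and let $P_0$ be the image of $P_\infty$ under $\mathrm{id}+\varepsilon U$. Then $W_r(P_0,P_\infty)\le\varepsilon\|U\|_{L^r}$, and $p_0=1-\varepsilon\dv U+O(\varepsilon^2)$ in $C^2$. Functions of mean zero decay exponentially under the heat flow, so
\[
v_t=\varepsilon\nabla\dv(G_t*U)+O(\varepsilon^2e^{-t}),\qquad |v_t|+|\nabla v_t|=O(\varepsilon e^{-t})
\]
uniformly on $\T^d$. Integrating the ODE gives
\[
X_0-x=\varepsilon\,\nabla\Delta^{-1}\dv U(x)+O(\varepsilon^2).
\]
A finite constant in the theorem would thus imply $\|\nabla\Delta^{-1}\dv U\|_{L^r}\le C\|U\|_{L^r}$ for all smooth $U$. For $d\ge2$, this contradicts the classical unboundedness of the second-order Riesz transforms in the $L^1$ and $L^\infty$ norms. \qed

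\end{document}
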